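# Sharp Regret Bounds for Competing with Outdated Regression Fits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression model that is refitted at every step leaves behind a pool of outdated versions. Online smoothing regression competes with each version from the moment it was fitted. We determine the cost of this guarantee for ridge regression in dimension $k$ with the square loss. Up to an additive $O(\ln\ln T)$, the optimal regret with respect to the fit made at time $\tau$ is
$$\min\{2\ln\tau,\ \min(k,2)\ln(T/\lambda_\tau)\},$$
where $\lambda_\tau$ is the smallest eigenvalue of the regularized design matrix. Thus dimensions beyond the second do not affect the leading term. For persistently exciting signals, the minimax regret with respect to the best outdated fit is $\frac23\ln T$ if $k=1$ and $\ln T$ for every $k\ge2$. For i.i.d. data, we show that the advantage of the best outdated fit over constant refitting is logarithmic if $k\le2$ and bounded in probability if $k\ge3$.

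## 1. Introduction

Forecasting models are usually retrained as new data arrive. The latest version need not be the best one, so it is reasonable to ask that the forecaster never fall far behind any version it has replaced.

Korotin, V'yugin and Burnaev [1] formulate this goal in the framework of prediction with expert advice. Their online smoothing regression turns the model fitted on the first $\tau$ observations into an expert, which is never retrained and is scored from step $\tau+1$ on. For the square loss and outcomes in $[-1,1]$, their regret bound is $4\ln T$. They also suggest that outdated forecasts may be especially useful for stationary data.

Growing pools of experts are also studied in [2, 3, 4]. Mourtada and Maillard [3] obtain the bounds $2\ln T$ and $2\ln\tau+O(\ln\ln T)$ for arbitrary experts. For ridge fits in dimension $k$, the analysis of Vovk [5] and of Azoury and Warmuth [6] gives $k\ln(T/\lambda_\tau)+O(1)$. Methods that compete with all linear functions on all intervals, such as [7], cannot beat $k\ln T$ in the worst case [5, 8]. As far as we know, the best available bound with respect to the whole pool is therefore $\min(k,2)\ln T$.

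These experts, however, are not arbitrary. They are computed from the same sequence on which they are scored. Experts given by known strategies are studied in general in [9], but we know of no such analysis for this pool. We ask how much it costs to compete with one's own outdated fits, and how much they are worth on stationary data. The table gives the leading terms of the regret with respect to the best fit.

| | $k=1$ | $k=2$ | $k\ge3$ |
|---|---|---|---|
| Best earlier upper bound | $\ln T$ | $2\ln T$ | $2\ln T$ |
| Minimax, arbitrary bounded signals | $\ln T$ | $2\ln T$ | $2\ln T$ |
| Minimax, $\lambda_t\ge\kappa t$ | $\frac23\ln T$ | $\ln T$ | $\ln T$ |
| I.i.d. data, always using the latest fit | $\frac23\nu\ln T$ | $\nu U\ln T$ | $O_P(1)$ |

Here $\nu$ is the noise variance and $U$ is uniform on $[0,1]$.

The main idea of the algorithm is that weight for a new expert need not come from the prior. The learner can earn it by betting on the squared displacement of the fit. A displacement $r$ earns weight proportional to $r^2$ in every dimension, whereas a continuous prior gives a ball of radius $r$ weight proportional to $r^k$.

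Section 2 contains the preliminaries. Section 3 presents the algorithm and its regret bound, and Section 4 gives the matching lower bound. Section 5 treats stationary data. Two lemmas on random walks are proved in Appendix A.

## 2. Preliminaries

At each step $t=1,\dots,T$ the learner receives a signal $x_t\in\mathbb R^k$ with Euclidean norm $|x_t|\le1$ and issues a forecast $\gamma_t$. It then observes $y_t\in[-1,1]$ and suffers the loss $h_t=(y_t-\gamma_t)^2$. Learners are deterministic and know $T$. For outcomes in $[-B,B]$, all worst-case bounds are multiplied by $B^2$.

Fix $\sigma>0$ and put $l_t(\theta)=(y_t-\theta\cdot x_t)^2$. The ridge fit is
$$\theta_t=A_t^{-1}\sum_{s\le t}y_sx_s,\qquad A_t=\sigma I+\sum_{s\le t}x_sx_s'.$$
Writing $\|w\|_A^2=w'Aw$, we have
$$L_t(\theta):=\sigma|\theta|^2+\sum_{s\le t}l_s(\theta)=L_t(\theta_t)+\|\theta-\theta_t\|_{A_t}^2.\tag{1}$$
As in [1], the regrets with respect to the fit of time $\tau$ and to the best fit are
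$$R_T^\tau=\sum_{t=\tau+1}^T\big(h_t-l_t(\theta_\tau)\big),\qquad R_T=\max_{1\le\tau\le T}R_T^\tau.$$
Let $\lambda_t$ be the smallest eigenvalue of $A_t$, and put
$$D_t=\sqrt{\det A_t},\qquad v_t=\operatorname{tr}A_t^{-1},\qquad m=\min(k,2).$$

We use the mixability of the square loss [5]. For a probability measure $\pi$ on $\mathbb R^k$, the forecast
$$\gamma=\operatorname{Subst}(\pi,x)=\frac12\ln\frac{\int e^{-(1-\theta\cdot x)^2/2}\,d\pi}{\int e^{-(1+\theta\cdot x)^2/2}\,d\pi}$$
satisfies
$$e^{-(y-\gamma)^2/2}\ge\int e^{-(y-\theta\cdot x)^2/2}\,d\pi\quad\text{for all }y\in[-1,1].\tag{2}$$

Let $\varphi_t$ be the density of $N(\theta_t,A_t^{-1})$. By (1), it is proportional to $e^{-L_t/2}$. For $\tau\le t$ put
$$G_\tau(t)=\frac{\varphi_t(\theta_\tau)}{\varphi_\tau(\theta_\tau)}=\frac{D_t}{D_\tau}\exp\Big(-\tfrac12\|\theta_t-\theta_\tau\|_{A_t}^2\Big).\tag{3}$$

The *value at time $t$* of a nonnegative measure $f$ is $\int\varphi_t\,df$. Consider measures $f_0,\dots,f_T$, where $f_t$ depends only on the first $t$ observations. We call this sequence *self-financing* if, for each $t\ge1$, the measures $f_t$ and $f_{t-1}$ have the same value at time $t$.

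**Lemma 1.** *Let $(f_t)$ be self-financing, with finite positive values $W_t=\int\varphi_t\,df_t$. The forecasts $\gamma_t=\operatorname{Subst}(\varphi_{t-1}f_{t-1}/W_{t-1},x_t)$ satisfy*
$$e^{R_T^\tau/2}\le G_\tau(T)\,W_\tau/W_T.$$

*Proof.* We have $\varphi_{t-1}e^{-l_t/2}=z_t\varphi_t$ for some number $z_t>0$. By (2), $e^{-h_t/2}\ge z_tW_t/W_{t-1}$. Also $e^{-l_t(\theta_\tau)/2}=z_t\varphi_t(\theta_\tau)/\varphi_{t-1}(\theta_\tau)$. Divide the second relation by the first and multiply over $t>\tau$. △

Taking every $f_t$ to be Lebesgue measure gives Vovk's algorithm and the bound $R_T^\tau\le2\ln(D_T/D_\tau)$.

## 3. Algorithm for Competing with Outdated Fits

We first describe the parts of the algorithm. It uses three kinds of measures.

| Measure | Value at time $t\ge s$ |
|---|---|
| Lebesgue measure $d\theta$ | $1$ |
| Atom $\Delta_s=\delta_{\theta_s}/\varphi_s(\theta_s)$ | $G_s(t)$, equal to $1$ at $t=s$ |
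| $Q_s=\lvert\theta-\theta_s\rvert^2d\theta$ | $\lvert\theta_t-\theta_s\rvert^2+v_t$ |

Consequently, the following exchange at time $t$ preserves value:
$$Q_a\ \longrightarrow\ Q_t+|\theta_t-\theta_a|^2\Delta_t.\tag{4}$$
It creates weight for the expert $\theta_t$ and can be repeated indefinitely. Bets on fluctuations are familiar in game-theoretic probability, where Vovk [10] uses them to show that typical price paths have variation index at most 2. Here the winnings are spent on experts.

Put
$$u=1+\lceil k\log_2(T+T/\sigma)\rceil,\qquad r^2=\frac1{u(\sigma+T)}.$$
The *level* of time $t$ is $\lfloor\log_2(v_0/v_t)\rfloor$. Since $\sigma I\preceq A_t\preceq(\sigma+T)I$, all levels lie in $\{0,\dots,u-1\}$. We also have
$$u\ge\max(2,1+\ln T),\qquad 2\ln(D_T/D_0)\le u,\qquad r^2\le v_t.\tag{5}$$

A *pool started at time $s$* is a self-financing sequence of measures with value 1 at time $s$. It is the sum of three parts, each of initial value $1/3$.

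1. The first part always holds $\frac13d\theta$.
2. The second part starts with $\frac13d\theta$. At every time $t\ge\max(s,1)$ it exchanges $d\theta/(3ut)$ for $\Delta_t/(3ut)$. By (5), it never runs out.
3. The third part consists of $u$ accounts, one for each level. An account holds $d\theta/(3u)$ until the first time $b\ge s$ of its level, if there is one. It then switches to $(\Delta_b+Q_b/v_b)/(6u)$ and sets its *anchor* to $a=b$. At every later time $t$ with $|\theta_t-\theta_a|\ge r$, it applies (4) to its holding of $Q_a$ and sets $a=t$.

Let $M^s$ be the value of this pool at time $T$, so that $M^s\ge1/3$. Put
$$K_\tau=\min\{\tau,\ D_T/D_\tau,\ (\sigma+T)v_\tau\}\ge1.$$

**Lemma 2.** *If $\max(s,1)\le\tau\le T$, then $G_\tau(T)/M^s\le54u^2K_\tau$.*

*Proof.* We may assume $G_\tau(T)\ge1$, since otherwise the ratio is at most 3. The first part of the pool bounds the ratio by $3D_T/D_\tau$, and the second part bounds it by $3u\tau$.

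Consider the account for the level of $\tau$. It switched at a time $b\le\tau$ with $v_b\le2v_\tau$. Let $a\le\tau$ be its anchor at the end of step $\tau$, so that $|\theta_\tau-\theta_a|<r$. From time $a$ on, the account holds $\Delta_a$ with coefficient at least $r^2/(6uv_b)$. If $a=b$, this follows from $r^2\le v_b$.

By (3), (5) and $G_\tau(T)\ge1$, we have $\|\theta_T-\theta_\tau\|_{A_T}\le\sqrt u$. By the choice of $r$, we have $\|\theta_\tau-\theta_a\|_{A_T}\le1/\sqrt u$. Hence
$$\|\theta_T-\theta_a\|_{A_T}^2\le\|\theta_T-\theta_\tau\|_{A_T}^2+3.$$
Since $D_a\le D_\tau$, it follows that $G_a(T)\ge e^{-3/2}G_\tau(T)$. The ratio is therefore at most $12e^{3/2}uv_\tau/r^2\le54u^2(\sigma+T)v_\tau$. △

One pool is not enough, because the factor $W_\tau$ in Lemma 1 may be large: gains made before time $\tau$ do not count against the expert $\tau$. We therefore start a new pool whenever the value doubles. This device is related to Fixed Share [11] and to setting aside capital at record times [12].

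---

**Algorithm 1**

Let $f_0$ be the pool started at time 0. Set $W_0=1$ and $s=0$.

**FOR** $t=1,\dots,T$

1. Receive $x_t$ and predict $\gamma_t=\operatorname{Subst}(\varphi_{t-1}f_{t-1}/W_{t-1},x_t)$.
2. Observe $y_t$. Compute $A_t$, $\theta_t$ and $W_t=\int\varphi_t\,df_{t-1}$.
3. Carry out the exchanges of all existing pools, and call the resulting measure $f_t$.
4. **IF** $W_t\ge2W_s$ **THEN** restart: multiply all existing pools by $1-1/u$, add to $f_t$ the pool started at time $t$ with coefficient $W_t/u$, and set $s=t$.

**ENDFOR**

---

The sequence $(f_t)$ is self-financing. All integrals are finite sums or Gaussian moments, so the algorithm takes polynomially many operations.

**Theorem 1.** *For all data and all $1\le\tau\le T$, Algorithm 1 satisfies*
$$R_T^\tau\le\min\Big\{2\ln\tau,\ \ln\frac{\det A_T}{\det A_\tau},\ 2\ln\big((\sigma+T)\operatorname{tr}A_\tau^{-1}\big)\Big\}+6\ln u+12.$$
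*In particular,*
$$R_T^\tau\le\min\Big\{2\ln\tau,\ m\ln\frac{\sigma+T}{\lambda_\tau}\Big\}+2\ln k+6\ln u+12.\tag{6}$$

*Proof.* Let $s\le\tau$ be the last time up to $\tau$ at which a pool was started. Then $W_\tau\le2W_s$. Let $n$ be the number of restarts after $s$.

If $n\le u-1$, the pool started at $s$ has final coefficient at least $(1-1/u)^nW_s/u\ge W_s/(eu)$. Lemmas 1 and 2 give
$$e^{R_T^\tau/2}\le2eu\,G_\tau(T)/M^s\le294u^3K_\tau.$$

If $n\ge u$, the last pool alone gives $W_T\ge2^uW_s/(3u)$. By (3) and (5), $G_\tau(T)\le2^u$. Lemma 1 then gives $e^{R_T^\tau/2}\le6u\le294u^3K_\tau$.

Taking logarithms proves the first bound. For (6), use the determinant if $k=1$, and use $v_\tau\le k/\lambda_\tau$ if $k\ge2$. △

## 4. Lower Bound and Minimax Regret

An adversary cannot place the experts freely, since it can move a fit only through outcomes on which the learner may profit. We show that coin tosses leave behind many well separated fits against which the learner has gained almost nothing. One of these fits then generates the remaining data.

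In this section $c$ and $C$ denote positive constants depending only on $k$ and $\sigma$. Put $\kappa_0=\min(\sigma,1)/(8k)$.

**Theorem 2.** *Let $T$ be sufficiently large, and let $\lambda,n$ be integers with $\ln T\le\lambda\le n\le T/(6k)$. For every learner there are data and a time $\tau\in[kn,3kn]$ such that $\lambda_\tau\in[\lambda,4\lambda]$ and*
$$R_T^\tau\ge\min\{2\ln n,\ m\ln(T/\lambda)\}-6\ln\ln T-C.$$
*If $\lambda\ge n^p$, where $p\in[0,1]$, the signals also satisfy $\lambda_t\ge\kappa_0t^p$ for all $t\ge1$.*

*Proof.* A *cycle of amplitude $a$* consists of $k$ steps with signals $ae_1,\dots,ae_k$, where the $e_i$ are the standard basis vectors. The data have three stages.

1. There are $\lambda$ cycles of amplitude 1, with outcomes 0.
2. There are $2n$ cycles of amplitude $a=\sqrt{\lambda/n}$, with independent fair signs as outcomes.
3. Cycles of amplitude 1 continue until time $T$. At least $T/(3k)$ of them are complete.

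For the last claim of the theorem, let $i=\lfloor t/k\rfloor$. If $i=0$, then $\lambda_t\ge\sigma$. If $1\le i\le4n$, then $\lambda_t\ge\min(i,\lambda)\ge i^p/4$. If $i>4n$, then $\lambda_t\ge i-2n\ge i/2$. In each case $\lambda_t\ge\kappa_0t^p$.

**Good fits.** Let $S_j\in\mathbb Z^k$ be the sum of the outcome vectors of the first $j$ cycles of stage 2. Let $\vartheta_j$ be the fit at the end of these cycles, that is, at time $\tau=k(\lambda+j)$. Its vector of forecasts during a cycle of stage 2 is
$$\mu_j=a\vartheta_j=\frac{S_j}{j+q},\qquad q=\frac{n(\sigma+\lambda)}{\lambda}\in[n,2n].$$
We consider only $n\le j<2n$. For these indices, $\tau\in[kn,3kn]$ and $\lambda_\tau=\sigma+\lambda+a^2j\in[\lambda,4\lambda]$.

Call $j$ *regular* if $\sqrt n\le|S_j|\le2\sqrt n$. By the central limit theorem, this has probability at least $c$. For regular $j$,
$$\frac1{4\sqrt n}\le|\mu_j|\le\frac1{\sqrt n},\qquad|\vartheta_j|\le\lambda^{-1/2}.\tag{7}$$
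Call $j$ *good* if it is regular and $\sum(h_t-l_t(\vartheta_j))\ge-8$, where the sum runs over cycles $j+1,\dots,2n$ of stage 2.

Condition on the first $j$ cycles, with $j$ regular. At each remaining step of stage 2, the conditional mean of $e^{-(h_t-1)/2}$ is $e^{-\gamma_t^2/2}\cosh\gamma_t\le1$. By Markov's inequality, $\sum(h_t-1)\le-3$ has probability at most $e^{-3/2}<1/4$. Also,
$$\sum(l_t(\vartheta_j)-1)=(2n-j)|\mu_j|^2-2\mu_j\cdot(S_{2n}-S_j).$$
This has mean at most 1 and variance at most 4, so it exceeds 5 with probability at most $1/4$. Thus a regular index is good with conditional probability at least $1/2$. The number $V$ of good indices satisfies $\mathbb EV\ge cn$.

**Separated fits.** Call $j<j'$ *close* if $|\vartheta_j-\vartheta_{j'}|_\infty<T^{-1/2}\ln T$. In that case
$$|S_{j'}-S_j-(j'-j)\mu_j|_\infty=(j'+q)|\mu_{j'}-\mu_j|_\infty<\rho:=4\sqrt{n\lambda/T}\,\ln T.$$
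Condition again on the first $j$ cycles, with $j$ regular. By (7) and Lemma 3 of Appendix A, the expected number of later indices close to $j$ is at most $C\Lambda$, where
$$\Lambda=\big(1+n(\lambda/T)^{m/2}\big)\ln^3T.$$
The number $E$ of close pairs of good indices therefore satisfies $\mathbb EE\le Cn\Lambda$.

By Turán's theorem, there are at least $V^2/(V+2E)$ good indices no two of which are close (we read $0/0$ as 0). By the Cauchy–Schwarz inequality,
$$\mathbb E\frac{V^2}{V+2E}\ge\frac{(\mathbb EV)^2}{\mathbb E(V+2E)}\ge\frac{cn}{\Lambda}.$$
Fix outcomes of stage 2 for which such a set of indices has size
$$N\ge c\min\{n,(T/\lambda)^{m/2}\}/\ln^3T.\tag{8}$$

**The last stage.** Choose $J$ uniformly from this set. Given $J$, let the outcomes of stage 3 be independent signs with means $p_t=\vartheta_J\cdot x_t$. Let $\bar p_t$ be the conditional mean of $p_t$ given the earlier outcomes.

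The relative entropy $\mathrm{KL}(p\|\bar p)$ between signs with means $p$ and $\bar p$ has second derivative $1/(1-p^2)$ in $p$. By (7),
$$\mathbb E(h_t-l_t(\vartheta_J))=\mathbb E(\gamma_t-p_t)^2\ge\mathbb E(\bar p_t-p_t)^2\ge2(1-1/\lambda)\,\mathbb E\,\mathrm{KL}(p_t\|\bar p_t).$$
By the chain rule, these expected relative entropies sum to the mutual information between $J$ and the outcomes of stage 3.

The fits are separated, so by Hoeffding's inequality the coordinatewise empirical means identify $J$ with error probability at most $2k\exp(-\ln^2T/(24k))$. By Fano's inequality, the mutual information is at least $\ln N-C$. Since $\ln N\le\ln T\le\lambda$, the expected regret in stage 3 is at least $2\ln N-C$.

Some value of $J$ and some outcomes achieve at least this expectation. The rest of stage 2 contributes at least $-8$, because $J$ is good. Now apply (8). △

**Corollary 1.** *Fix $k$, $\sigma$, $p\in[0,1]$ and $0<\kappa\le\kappa_0$. Over data satisfying $\lambda_t\ge\kappa t^p$ for all $t\ge1$,*
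$$\inf_{\text{learner}}\ \sup_{\text{data}}R_T=\frac{2m}{2+mp}\ln T+O(\ln\ln T).$$
*Algorithm 1 attains this bound without knowing $p$ or $\kappa$.*

*Proof.* Put $\beta=m/(2+mp)$. The quantity $\min\{2\ln\tau,\ m\ln T-mp\ln\tau\}$ is largest at $\tau=T^\beta$, where it equals $2\beta\ln T$. So (6) gives the upper bound. For the lower bound, apply Theorem 2 with $n=\lfloor T^\beta/(6k)\rfloor$ and $\lambda=\lceil\max(n^p,\ln T)\rceil$. △

The case $p=0$ places no restriction on the signals, and $p=1$ is persistent excitation. These give the two minimax rows of the table in Section 1.

## 5. Outdated Fits on Stationary Data

Now let the learner always use the latest fit, $\gamma_t=\theta_{t-1}\cdot x_t$. Then $R_T$ is the loss it would have saved by ceasing to refit at the best moment in hindsight.

Let the pairs $(x_t,y_t)$ be i.i.d. and bounded as before, with $\Sigma=\mathbb Ex_1x_1'$ invertible. Put
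$$\theta^*=\Sigma^{-1}\mathbb Ey_1x_1,\qquad\epsilon_t=y_t-\theta^*\cdot x_t,\qquad\xi_t=\epsilon_t^2\,x_t'\Sigma^{-1}x_t,\qquad\nu=\mathbb E\xi_1/k.$$
The linear model need not be correct. If $\epsilon_t$ is centered and independent of $x_t$, then $\nu$ is its variance.

The sums $S_t=\sum_{s\le t}\epsilon_sx_s$ form a centered random walk. We assume that some $S_{t_0}$ has a bounded density. This holds, for example, if $(x_1,y_1)$ has a bounded density. Indeed, the density of $S_1$ at $w$ is then $O(|w|^{1-k}+|\ln|w||)$ and has compact support. It lies in $L^q$ for some $q>1$, so a convolution power is bounded by Young's inequality.

**Theorem 3.** *As $T\to\infty$:*

- *if $k=1$, then $R_T/\ln T\to2\nu/3$ in probability;*
- *if $k=2$, then $R_T/\ln T$ converges in distribution to the uniform law on $[0,\nu]$;*
- *if $k\ge3$, then $R_T$ is bounded in probability.*

*Proof.* By (1), $h_t=L_t(\theta_t)-L_{t-1}(\theta_{t-1})+\|\theta_t-\theta_{t-1}\|_{A_t}^2$, as in [6]. Summing and applying (1) again gives
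$$R_T^\tau=\sum_{t=\tau+1}^T\|\theta_t-\theta_{t-1}\|_{A_t}^2-\|\theta_T-\theta_\tau\|_{A_T}^2.$$

The $t$th summand equals $h_t\,x_t'A_t^{-1}x_t$. Almost surely, $A_t/t-\Sigma$ and $\theta_t-\theta^*$ are $O(t^{-1/3})$, so the summand is $\xi_t/t+O(t^{-4/3})$. The series $\sum(\xi_t-k\nu)/t$ converges almost surely. Hence the sum differs from $k\nu\ln(T/\tau)$ by at most a finite random constant, uniformly in $\tau$ and $T$.

Next, $\theta_\tau-\theta^*=A_\tau^{-1}(S_\tau-z)$ with $z=\sigma\theta^*$. Put
$$Y_\tau=\sqrt T\,|S_\tau-z|/\tau.\tag{9}$$
Almost surely, the eigenvalues of $A_t/t$ stay bounded away from zero and infinity. So $\|\theta_\tau-\theta^*\|_{A_T}$ is within a random constant factor of $Y_\tau$. Also $Y_T=O_P(1)$. Therefore there is a positive finite random $K$, not depending on $T$, such that uniformly in $\tau$,
$$k\nu\ln\frac T\tau-KY_\tau^2-O_P(1)\le R_T^\tau\le k\nu\ln\frac T\tau-\frac{Y_\tau^2}K+O_P(1).\tag{10}$$

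Let $\tau(r)$ be the first $\tau\in\{1,\dots,T\}$ with $Y_\tau\le r$, or $T$ if there is none. Since $R_T\ge0$ and $k\nu\ln T-\ln^2T/K$ is bounded above, (10) implies
$$k\nu\ln\frac T{\tau(1)}-O_P(1)\le R_T\le k\nu\ln\frac T{\tau(\ln T)}+O_P(1).$$
Parts (a) and (b) of Lemma 4 in Appendix A now give the claims for $k\le2$.

For $k\ge3$, consider the blocks $2^{-j-1}T<\tau\le2^{-j}T$. On the event in Lemma 4(c), the right side of (10) is at most $k\nu(j+1)-j^2/K+O_P(1)$ for $j\ge j_0$. For $j<j_0$ it is at most $k\nu j_0+O_P(1)$. Both bounds are $O_P(1)$ uniformly in $j$. △

The threshold in Theorem 3 is the one between recurrence and transience. In dimensions one and two, a very early fit can land almost exactly on $\theta^*$ by chance. In higher dimensions this is unlikely.

## 6. Conclusion

We have determined, up to $O(\ln\ln T)$, the minimax regret of competing with all outdated ridge fits. Its leading term depends on the dimension only through $\min(k,2)$. Under persistent excitation it is smaller than the best earlier bound by a third for $k=1$, and by a half for $k\ge2$. For i.i.d. data as in Section 5, the advantage of outdated fits grows without bound exactly when $k\le2$.

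Our results concern one-step forecasts and fits made on the whole past, and Algorithm 1 uses the horizon $T$. We have not treated sliding windows or an unknown horizon, and the exact $\ln\ln T$ term remains open.

## Appendix A. Auxiliary results

**Visits near a line.**

**Lemma 3.** *Let the coordinates of $Z_w\in\mathbb Z^k$ be independent simple random walks started at 0. Let $1/(4\sqrt n)\le|\mu|\le1/\sqrt n$ and $\rho>0$. Then*
$$\sum_{1\le w<n}\Pr(|Z_w-w\mu|_\infty<\rho)\le\begin{cases}96(1+\rho\sqrt n),&k=1,\\(2\rho+1)^2(1+\ln n),&k\ge2.\end{cases}$$

*Proof.* Each coordinate of $Z_w$ takes any given value with probability at most $w^{-1/2}$. For $k\ge2$, the first two coordinates bound the $w$th term by $(2\rho+1)^2/w$.

For $k=1$, let $g(w)$ be the number of integers within distance $\rho$ of $w\mu$. The $w$th term is at most $g(w)w^{-1/2}$. Split the values of $w$ into consecutive blocks of length $\lceil\sqrt n\rceil$. Within a block, the points $w\mu$ span a length of at most 1.

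If $\rho\le1$, at most 4 integers are counted in a block, each for at most $1+8\rho\sqrt n$ values of $w$. If $\rho>1$, then $g(w)\le3\rho$. In both cases $g$ sums to at most $32(1+\rho\sqrt n)$ over a block. The largest values of $w^{-1/2}$ in the blocks sum to at most $1+\sum_{1\le i\le\sqrt n}(i\sqrt n)^{-1/2}\le3$. △

**First close approach.** Let $S_t$ have bounded centered i.i.d. increments with covariance $\Gamma$, and let $S_{t_0}$ have a bounded density. Then $\Gamma$ is invertible. We use two published facts.

- *Local limit theorem* [13, Theorem 19.1]. The density of $S_t/\sqrt t$ converges uniformly to that of $N(0,\Gamma)$. In particular, the density of $S_t$ is at most $Ct^{-k/2}$ for $t\ge t_0$.
- *Strong approximation* [14]. For any $\delta>0$, the walk can be realized together with a standard Brownian motion $B$ so that $|S_t-\Gamma^{1/2}B_t|=O(t^\delta)$ almost surely.

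The hitting estimates in parts (b) and (c) below go back to Spitzer [15] and to Dvoretzky and Erdős [16]. We include their derivations. Constants may now depend on the law of the walk.

**Lemma 4.** *Fix $z\in\mathbb R^k$, and define $Y_\tau$ by (9) and $\tau(r)$ as in Section 5. Let $r=1$ or $r=\ln T$.*

*(a) If $k=1$, then $\ln\tau(r)/\ln T\to1/3$ in probability.*

*(b) If $k=2$, then $\ln\tau(r)/\ln T$ converges in distribution to the uniform law on $[1/2,1]$.*

*(c) If $k\ge3$ and $\delta>0$, there is $j_0$ such that for all large $T$, with probability at least $1-\delta$, we have $Y_\tau>j$ whenever $j\ge j_0$ and $2^{-j-1}T<\tau\le2^{-j}T$.*

*Proof.* The law of $S_1$ has no atoms, since an atom would give one for $S_{t_0}$. So almost surely $Y_\tau$ is of order $\sqrt T$ for each $\tau<t_0$, and these times can be ignored. For $n<T$, the density bound gives
$$\Pr(\tau(r)\le n)\le o(1)+C\sum_{\tau\le n}\Big(\frac{\tau r}{\sqrt T}\Big)^k\tau^{-k/2}\le o(1)+Cr^kn^{1+k/2}T^{-k/2}.\tag{11}$$
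This tends to zero for $n=T^{k/(k+2)-\delta}$ and every $\delta>0$.

(a) Let $H=[z-T^{-1/6},z+T^{-1/6}]$. If $\tau\ge T^{1/3}$ and $S_\tau\in H$, then $Y_\tau\le1$. Put
$$X=\sum_\tau\frac{\mathbf 1\{S_\tau\in H\}}{|H|\sqrt\tau},$$
summing over the multiples of $t_0$ in $[T^{1/3},T^{1/3+\delta}]$. By (11), it suffices to show that $\Pr(X>0)\to1$.

With $c_0=(2\pi\Gamma)^{-1/2}$, the local limit theorem gives $\mathbb EX=(c_0+o(1))\sum1/\tau$, which is of order $\ln T$. To bound $\mathbb EX^2$, fix $b>1$.

- The diagonal terms contribute at most $C|H|^{-1}\sum\tau^{-3/2}=O(1)$.
- A pair $\tau<\tau'\le b\tau$ contributes at most $C\tau^{-1}(\tau'(\tau'-\tau))^{-1/2}$. These pairs contribute $O_b(\ln T)$ in total.
- A pair with $\tau'>b\tau$ contributes at most $2(c_0^2+o(1))(1-1/b)^{-1/2}/(\tau\tau')$.

Letting $T\to\infty$ and then $b\to\infty$, we get $\mathbb EX^2/(\mathbb EX)^2\to1$. Hence $\Pr(X>0)\to1$.

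(b) Let $0<a<b<1$ and $r_T=T^{\zeta+o(1)}$, where $0\le2\zeta<1-b$. We claim that
$$\Pr\big(\exists t\in[T^a,T^b]:\ \sqrt T|B_t|/t\le r_T\big)\to\frac{b-a}{1-a-2\zeta}.\tag{12}$$
By time inversion, $\tilde B_w=wB_{T/w}/\sqrt T$ is a planar Brownian motion. The event in (12) says that it visits the disc of radius $r_T$ during $[T^{1-b},T^{1-a}]$.

Fix a small $\alpha>0$. With probability tending to one, $\tilde B$ begins this interval at distance $T^{(1-b)/2+o(1)}$ from the origin, reaches radius $T^{(1-a)/2-\alpha}$ during it, and does not reach radius $T^{(1-a)/2+\alpha}$. From distance $\rho$, planar Brownian motion hits radius $\rho_1<\rho$ before radius $\rho_2>\rho$ with probability $\ln(\rho_2/\rho)/\ln(\rho_2/\rho_1)$. Applying this with the two outer radii and letting $\alpha\to0$ proves (12).

Now fix a small $\delta>0$. Use the strong approximation and the fact that $B$ oscillates by $O_P(\sqrt{\ln T})$ over all unit intervals in $[0,T]$. With probability tending to one,
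$$|S_{\lceil t\rceil}-z-\Gamma^{1/2}B_t|\le T^{\delta/2}\quad\text{for all }t\le T.$$

For $\tau\in[T^{1/2-\delta},T^{1/2+\delta}]$, the inequality $Y_\tau\le r$ then implies $\sqrt T|B_\tau|/\tau\le T^{2\delta}$. By (12), this happens for some such $\tau$ with limiting probability $O(\delta)$.

On $[T^{1/2+\delta},T^b]$, the approximation changes $Y_\tau$ by at most $T^{-\delta/2}$. Up to rounding of the endpoints, the event that some $Y_\tau\le r$ therefore lies between the events in (12) with radii $cr$ and $Cr$. Its probability tends to $(b-\frac12-\delta)/(\frac12-\delta)$.

Combining these two ranges with (11) and letting $\delta\to0$ gives $\Pr(\tau(r)\le T^b)\to2b-1$ for $1/2<b<1$.

(c) For $n\ge t_0$ and $\rho>0$,
$$\Pr(\exists\tau\ge n:\ |S_\tau-z|\le\rho)\le C(\rho/\sqrt n)^{k-2}.\tag{13}$$
Indeed, the expected number of times $\tau\ge n$ with $|S_\tau-z|\le2\rho$ is at most $C\rho^kn^{1-k/2}$. After a visit to within $\rho$ of $z$, Chebyshev's inequality shows that the walk spends at least $c\rho^2$ steps within $2\rho$ in expectation, counting the visit itself. Dividing gives (13).

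In the $j$th block, $Y_\tau\le j$ implies $|S_\tau-z|\le j2^{-j}\sqrt T$. By (13), this happens for some $\tau\ge t_0$ in the block with probability at most $C(j2^{-j/2})^{k-2}$. These bounds are summable in $j$, which proves (c). △

## References

[1] A. Korotin, V. V'yugin, E. Burnaev. Long-term online smoothing prediction using expert advice. arXiv:1711.03194.

[2] C. R. Shalizi, A. Z. Jacobs, K. L. Klinkner, A. Clauset. Adapting to non-stationarity with growing expert ensembles. arXiv:1103.0949.

[3] J. Mourtada, O.-A. Maillard. Efficient tracking of a growing number of experts. ALT 2017. arXiv:1708.09811.

[4] V. V'yugin, V. Trunov. Prediction of locally stationary data using expert advice. arXiv:2310.19591.

[5] V. Vovk. Competitive on-line statistics. *International Statistical Review* 69 (2001).

[6] K. Azoury, M. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning* 43 (2001).

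[7] A. Jacobsen, A. Cutkosky. Online linear regression in dynamic environments via discounting. arXiv:2405.19175.

[8] P. Gaillard, S. Gerchinovitz, M. Huard, G. Stoltz. Uniform regret bounds over $\mathbb R^d$ for the sequential linear regression problem with the square loss. arXiv:1805.11386.

[9] W. Han, A. Rakhlin, K. Sridharan. Competing with strategies. arXiv:1302.2672.

[10] V. Vovk. Rough paths in idealized financial markets. arXiv:1005.0279.

[11] M. Herbster, M. Warmuth. Tracking the best expert. *Machine Learning* 32 (1998).

[12] A. P. Dawid, S. de Rooij, G. Shafer, A. Shen, N. Vereshchagin, V. Vovk. Insuring against loss of evidence in game-theoretic probability. *Statistics & Probability Letters* 81 (2011).

[13] R. N. Bhattacharya, R. Ranga Rao. *Normal Approximation and Asymptotic Expansions*. Wiley, 1976.

[14] U. Einmahl. Extensions of results of Komlós, Major, and Tusnády to the multivariate case. *Journal of Multivariate Analysis* 28 (1989).

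[15] F. Spitzer. Some theorems concerning 2-dimensional Brownian motion. *Transactions of the AMS* 87 (1958).

[16] A. Dvoretzky, P. Erdős. Some problems on random walk in space. *Proceedings of the Second Berkeley Symposium*, 1951.
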